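\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sd}{\mathcal{S}}
\newcommand{\Is}{\mathrm{I}\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\im}{\mathsf{Im}\,}
\newcommand{\zmax}{\overline{\mathbb{Z}}_{\max}}
\newcommand{\res}{\mathbin{\backslash_{\circ}}}     % residual
\newcommand{\dres}{\mathbin{\backslash_{\bullet}}}  % dual residual
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the projector formula for
$A\otimes X\preceq X\preceq B\odot X$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete idempotent semiring with a dual product $\odot$ is considered. Under an associativity assumption linking the product and the dual residual, Brunsch, Hardouin, Maia and Raisch gave a closed formula for the greatest solution of $A\otimes X\preceq X\preceq B\odot X$ below a given matrix. This paper gives a shorter, self-contained proof under the same assumption. The two inequalities are merged into $A^\ast\otimes X\preceq B_\ast\odot X$, which one dual residuation makes linear. The version for semirings of intervals follows. If the assumption holds only for each interval bound separately, the interval formula can fail, and a formula valid in that case is also given.
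\end{abstract}

\section{Introduction}

Over an idempotent semiring such as the max-plus algebra, minimal delays between events are expressed by a linear inequality $A\otimes X\preceq X$. Maximal delays lead to an inequality $X\preceq B\odot X$, which is linear for the greatest lower bound $\wedge$ and a dual product $\odot$. Each inequality alone is solved by a closure, denoted $A^\ast$ for the first and $B_\ast$ for the second. Discrete event systems with time windows involve both at once (see e.g.\ \cite{BHMR,Sus,ZKR}).

The main result of Brunsch, Hardouin, Maia and Raisch \cite[Proposition~36]{BHMR} concerns this joint system.\footnote{Statements of \cite{BHMR} are numbered as in its arXiv version.} In a complete semiring, let $\res$ be the residual of $\otimes$ and $\dres$ the dual residual of $\odot$. If $B_\ast\dres(A^\ast\otimes Y)=(B_\ast\dres A^\ast)\otimes Y$ for all $Y$, then
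\[
P(X)=(B_\ast\dres A^\ast)^\ast\res X
\]
is the greatest solution below $X$. Their proof checks in turn that $P(X)$ satisfies the first constraint, that it satisfies the second, and that it is greatest. It relies on the theory of residuated closure mappings, on a comparison of their images, and on an expansion of the dual residual of $B_\ast$ as an infinite sum.

None of these tools is needed here. Every matrix $Y$ satisfies $B_\ast\odot Y\preceq Y\preceq A^\ast\otimes Y$, and $Y$ is a solution exactly when the three terms coincide. The system is therefore equivalent to the single inequality $A^\ast\otimes Y\preceq B_\ast\odot Y$. Moving $B_\ast$ to the left-hand side produces the matrix $B_\ast\dres A^\ast$, and the formula follows in a few lines.

The closest earlier reduction to one inequality is that of Zorzenon, Komenda and Raisch \cite[Proposition~II.3]{ZKR}, based on the conjugate matrices of Cuninghame-Green \cite{CG}. It rewrites the system as $(A\oplus B^\sharp)\otimes x\preceq x$, where $(B^\sharp)_{ij}=b_{ji}^{-1}$. That argument requires a semifield whose dual product is induced by $\otimes$, so it does not give the general theorem. The argument below uses no inverses. The facts about residuals and the Kleene star that it needs are classical \cite{BCOQ,BJ}, and they are proved here as well.

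The plan is the following. Section~\ref{sec:prelim} contains these classical facts, and Section~\ref{sec:dual} reads them in the reversed order. The theorem is proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:int} deduces its interval version \cite[Proposition~63]{BHMR} and examines the assumption in that setting.

\section{Preliminaries}\label{sec:prelim}

\subsection{Idempotent semirings and residuation}

\begin{defn}[Complete semiring]
A \emph{complete (idempotent) semiring} is a complete lattice $(\sd,\preceq)$ with an associative product $\otimes$ that has a unit $e$ and distributes on both sides over arbitrary least upper bounds. Least upper bounds are written as sums $\oplus$, and greatest lower bounds are written $\wedge$. The least element $\varepsilon$ is absorbing for $\otimes$. The greatest element is denoted $\top$.
\end{defn}

Matrices are ordered and added entrywise, and $(M\otimes Y)_{ij}=\bigoplus_k m_{ik}\otimes y_{kj}$. This product, also written $MY$, is associative and distributes over arbitrary sums. In particular it preserves the order. Its identity matrix is denoted $E$. Below, $M\in\sd^{n\times n}$ and $X,Y\in\sd^{n\times m}$, with $n,m\geq1$ arbitrary.

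\begin{defn}[Residual]
The matrix $M\res X$ is the sum of all $Y$ such that $MY\preceq X$.
\end{defn}

Distributivity gives $M(M\res X)\preceq X$, hence
\begin{equation}\label{eq:res}
MY\preceq X\iff Y\preceq M\res X.
\end{equation}

\subsection{Kleene star}

Let $M^\ast=\bigoplus_{k\geq0}M^k$, where $M^0=E$, and let $L_M$ be the mapping $Y\mapsto MY$. The next lemma is standard (cf.\ \cite[Lemma~4.77]{BCOQ}).

\begin{lem}\label{lem:star}
In a complete semiring, $Y\preceq M^\ast Y$, and
\[
MY\preceq Y\iff M^\ast Y=Y\iff Y\in\im L_{M^\ast}.
\]
\end{lem}

\begin{proof}
The sum $M^\ast Y=\bigoplus_k M^kY$ contains the term $Y$. If $MY\preceq Y$, every term is below $Y$ by induction, so $M^\ast Y=Y$. This equality puts $Y$ in $\im L_{M^\ast}$. Finally, if $Y=M^\ast U$, then $MY=\bigoplus_{k\geq1}M^kU\preceq Y$.
\end{proof}

\section{Dual product}\label{sec:dual}

\begin{defn}[Dual product, {\cite[Definition~27]{BHMR}}]
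A \emph{dual product} on a complete semiring $\sd$ is an associative law $\odot$ with unit $e$ that distributes on both sides over arbitrary greatest lower bounds and has $\top$ as absorbing element.
\end{defn}

In other words, $(\sd,\wedge,\odot)$ is a complete semiring for the reversed order, so Section~\ref{sec:prelim} applies to it. Its matrix product, star and residual are
\[
(M\odot Y)_{ij}=\bigwedge_k m_{ik}\odot y_{kj},\qquad
M_\ast=\bigwedge_{k\geq0}M^{\odot k},
\]
\[
M\dres X=\bigwedge\{Y\mid X\preceq M\odot Y\}.
\]
Equivalence (\ref{eq:res}) becomes
\begin{equation}\label{eq:dres}
X\preceq M\odot Y\iff M\dres X\preceq Y.
\end{equation}
With $\Lambda_M:Y\mapsto M\odot Y$, Lemma~\ref{lem:star} says that $M_\ast\odot Y\preceq Y$ and
\begin{equation}\label{eq:dstar}
Y\preceq M\odot Y\iff M_\ast\odot Y=Y\iff Y\in\im\Lambda_{M_\ast}.
\end{equation}

\section{The inequality $A\otimes X\preceq X\preceq B\odot X$}\label{sec:main}

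For $A,B\in\sd^{n\times n}$, Lemma~\ref{lem:star} and (\ref{eq:dstar}) identify the solution set:
\[
\V=\{Y\in\sd^{n\times m}\mid AY\preceq Y\preceq B\odot Y\}
=\im L_{A^\ast}\cap\im\Lambda_{B_\ast}.
\]

\begin{thm}[{\cite[Proposition~36]{BHMR}}]\label{thm:main}
Let $\sd$ be a complete semiring with a dual product, let $A,B\in\sd^{n\times n}$, and put $C=B_\ast\dres A^\ast$. Assume that
\begin{equation}\label{eq:H}
B_\ast\dres(A^\ast Y)=CY\quad\text{for all }Y\in\sd^{n\times m}.\tag{H}
\end{equation}
Then, for every $X\in\sd^{n\times m}$, the matrix $P(X)=C^\ast\res X$ is the greatest element of $\V$ below $X$. In particular $P$ is a projector onto $\V$, that is, $P\circ P=P$ and $\im P=\V$.
\end{thm}

\begin{proof}
For every $Y\in\sd^{n\times m}$,
\begin{align*}
Y\in\V
&\iff A^\ast Y=Y=B_\ast\odot Y
  &&\text{by Lemma~\ref{lem:star} and (\ref{eq:dstar})}\\
&\iff A^\ast Y\preceq B_\ast\odot Y
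  &&\text{since }B_\ast\odot Y\preceq Y\preceq A^\ast Y\\
&\iff CY\preceq Y
  &&\text{by (\ref{eq:dres}) and (\ref{eq:H}).}
\end{align*}
By Lemma~\ref{lem:star}, $\V$ is thus both the image and the set of fixed points of $L_{C^\ast}$.

Let $Z=C^\ast\res X$. Any $Y\in\V$ below $X$ satisfies $C^\ast Y=Y\preceq X$, so $Y\preceq Z$ by (\ref{eq:res}). One such $Y$ is $C^\ast Z$, which lies in $\im L_{C^\ast}$ and is below $X$ by (\ref{eq:res}). Hence $Z\preceq C^\ast Z\preceq Z$, and $Z=C^\ast Z$ is itself an element of $\V$ below $X$.
\end{proof}

\begin{rem}
Completeness is not an added restriction: in \cite[Definitions~23 and~24]{BHMR} it is part of the definitions of the residual and the star. The original proof goes through Theorems~12--14 and~21, Proposition~22, Property~25 and Proposition~34 of \cite{BHMR}. Their role is taken here by (\ref{eq:res}) and Lemma~\ref{lem:star}, read in both orders. The second paragraph of the proof is the classical solution of $CY\preceq Y\preceq X$ (see \cite[\S4.5]{BCOQ}). The simplification comes from the middle equivalence of the first paragraph.
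\end{rem}

\begin{rem}
After the first equivalence, the proof uses only two properties of $\odot$, namely $B_\ast\odot Y\preceq Y$ and (\ref{eq:dres}) for $M=B_\ast$. Suppose that $\odot$ is only partly defined, as for the power series of \cite[Definition~41]{BHMR}. Whenever these two properties and (\ref{eq:H}) hold, the same proof shows that $P(X)$ is the greatest $Y\preceq X$ with $A^\ast Y=Y=B_\ast\odot Y$.
\end{rem}

\section{Examples}\label{sec:ex}

\begin{exmp}[Semiring $\zmax$]\label{ex:zmax}
On $\mathbb{Z}\cup\{\pm\infty\}$, let $\oplus$ be the maximum, and let $\otimes$ and $\odot$ both be addition, with $\varepsilon=-\infty$ absorbing for $\otimes$ and $\top=+\infty$ absorbing for $\odot$. Then
\[
x\preceq b\odot y\iff(-b)\otimes x\preceq y.
\]
This is clear for finite $b$. For $b=\top$ both sides are true, and for $b=\varepsilon$ both say that $x=\varepsilon$ or $y=\top$. Applied entrywise, it gives the conjugation rule $M\dres X=(-M^T)X$ (cf.\ \cite{CG}). By associativity of $\otimes$, (\ref{eq:H}) therefore holds for all $A$ and $B$.
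\end{exmp}

\begin{exmp}\label{ex:small}
In $\zmax$, take $n=2$ and $m=1$. Let all entries of $A$ be $\varepsilon$, and let all entries of $B$ be $\top$ except $b_{12}=t\in\mathbb{Z}$. The only constraint is $y_1\leq t+y_2$, and
\[
C=C^\ast=\begin{pmatrix}0&\varepsilon\\-t&0\end{pmatrix},\qquad
P\begin{pmatrix}x_1\\x_2\end{pmatrix}
=\begin{pmatrix}\min(x_1,t+x_2)\\x_2\end{pmatrix}.
\]
\end{exmp}

\section{Interval analysis}\label{sec:int}

Throughout this section, $\sd$ is a complete semiring with a dual product.

\begin{defn}[Semiring of intervals, \cite{LS,BHMR}]
The set $\Is$ consists of the intervals $\mathbf{x}=[\lo{x},\up{x}]$ with $\lo{x}\preceq\up{x}$ in $\sd$. The order, arbitrary sums, arbitrary greatest lower bounds and the two products are taken bound by bound.
\end{defn}

These operations preserve the order, so they send intervals to intervals, and the axioms hold for each bound. Thus $\Is$ is a complete semiring with a dual product, in which both closures are computed bound by bound. Its residuals, given in \cite{HCLL} and \cite{BHMR}, can be read off from (\ref{eq:res}) and (\ref{eq:dres}).

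\begin{lem}\label{lem:int}
For $\mathbf{M}\in\Is^{n\times n}$ and $\mathbf{X}\in\Is^{n\times m}$,
\begin{align*}
\mathbf{M}\res\mathbf{X}&=\big[(\lo{M}\res\lo{X})\wedge(\up{M}\res\up{X}),\ \up{M}\res\up{X}\big],\\
\mathbf{M}\dres\mathbf{X}&=\big[\lo{M}\dres\lo{X},\ (\lo{M}\dres\lo{X})\oplus(\up{M}\dres\up{X})\big].
\end{align*}
\end{lem}

\begin{proof}
For any $U,W\in\sd^{n\times m}$, the greatest interval matrix $\mathbf{Y}$ with $\lo{Y}\preceq U$ and $\up{Y}\preceq W$ is $[U\wedge W,W]$. The least one with $U\preceq\lo{Y}$ and $W\preceq\up{Y}$ is $[U,U\oplus W]$. Now apply (\ref{eq:res}) to each bound of $\mathbf{M}\mathbf{Y}\preceq\mathbf{X}$, and (\ref{eq:dres}) to each bound of $\mathbf{X}\preceq\mathbf{M}\odot\mathbf{Y}$.
\end{proof}

Let $\mathbf{A},\mathbf{B}\in\Is^{n\times n}$ and $\mathbf{X}\in\Is^{n\times m}$. Put $C_1=\lo{B}_\ast\dres\lo{A}^\ast$ and $C_2=\up{B}_\ast\dres\up{A}^\ast$, and consider the system
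\begin{equation}\label{eq:isys}
\mathbf{A}\mathbf{Y}\preceq\mathbf{Y}\preceq\mathbf{B}\odot\mathbf{Y},
\qquad\mathbf{Y}\preceq\mathbf{X}.
\end{equation}

\begin{cor}[{\cite[Proposition~63]{BHMR}}]\label{cor:int}
Assume that $\mathbf{B}_\ast\dres(\mathbf{A}^\ast\mathbf{Y})=(\mathbf{B}_\ast\dres\mathbf{A}^\ast)\mathbf{Y}$ for all $\mathbf{Y}\in\Is^{n\times m}$. Then $\mathbf{P}:\mathbf{X}\mapsto(\mathbf{B}_\ast\dres\mathbf{A}^\ast)^\ast\res\mathbf{X}$ is a projector onto $\im L_{\mathbf{A}^\ast}\cap\im\Lambda_{\mathbf{B}_\ast}$, and the greatest solution of (\ref{eq:isys}) is
\begin{equation}\label{eq:iproj}
\mathbf{P}(\mathbf{X})=\big[(C_1^\ast\res\lo{X})\wedge((C_1\oplus C_2)^\ast\res\up{X}),\ (C_1\oplus C_2)^\ast\res\up{X}\big].
\end{equation}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} in $\Is$. The second formula of Lemma~\ref{lem:int} gives $(\mathbf{B}_\ast\dres\mathbf{A}^\ast)^\ast=[C_1^\ast,(C_1\oplus C_2)^\ast]$, and the first then gives (\ref{eq:iproj}).
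\end{proof}

Both projector theorems of \cite{BHMR} are now proved. The rest of this section is a complement, showing that (\ref{eq:H}) is better applied to one bound at a time.

\begin{proposition}\label{prop:bounds}
Assume that (\ref{eq:H}) holds in $\sd$ for $(\lo{A},\lo{B})$ and for $(\up{A},\up{B})$. Then the greatest solution of (\ref{eq:isys}) is
\begin{equation}\label{eq:bounds}
\big[C_1^\ast\res(\lo{X}\wedge W),\ W\big],\qquad\text{where }W=C_2^\ast\res\up{X}.
\end{equation}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, each bound in (\ref{eq:bounds}) solves its own system, the upper one is below $\up{X}$, and the lower one is below $\lo{X}\wedge W$. So (\ref{eq:bounds}) is an interval matrix that solves (\ref{eq:isys}). For any solution $\mathbf{Y}$, the same theorem gives $\up{Y}\preceq W$. Hence $\lo{Y}\preceq\lo{X}\wedge W$, and a second application gives $\lo{Y}\preceq C_1^\ast\res(\lo{X}\wedge W)$.
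\end{proof}

\begin{rem}\label{rem:hyp}
The assumption of Corollary~\ref{cor:int} implies that of Proposition~\ref{prop:bounds}, and it also forces $C_1\preceq C_2$. Indeed, by Lemma~\ref{lem:int}, its lower bound is (\ref{eq:H}) for $(\lo{A},\lo{B})$. For $\mathbf{Y}=[\varepsilon,Y]$, its upper bound reads $\up{B}_\ast\dres(\up{A}^\ast Y)=(C_1\oplus C_2)Y$. The dual residual acts column by column, so placing each column of $E$ in $Y$ in turn gives $C_2=C_1\oplus C_2$. The identity is then (\ref{eq:H}) for $(\up{A},\up{B})$.
\end{rem}

\begin{exmp}
Over $\zmax$, Proposition~\ref{prop:bounds} always applies, by Example~\ref{ex:zmax}, but (\ref{eq:iproj}) can fail. In Example~\ref{ex:small}, replace $t$ by $[0,1]$ and take $\mathbf{X}=([0,1],[0,0])^T$. This vector is already a solution, and (\ref{eq:bounds}) returns it. Since $C_1\oplus C_2=C_1$, formula (\ref{eq:iproj}) returns $([0,0],[0,0])^T$.

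Here the identity assumed in Corollary~\ref{cor:int} does hold for degenerate matrices $[Y,Y]$, both sides being $[C_1Y,(C_1\oplus C_2)Y]$. It must therefore be required for all interval matrices. The expression $\mathbf{X}\in\sd^{n\times m}$ printed in \cite[Proposition~63]{BHMR} is to be read as $\mathbf{X}\in\Is^{n\times m}$, as the proof given there also requires.
\end{exmp}

\begin{exmp}
The same failure occurs in \cite[Example~64]{BHMR}. There the $(1,2)$ entries of $C_1^\ast$ and $C_2^\ast$ are $-11$ and $-16$, so $C_1\not\preceq C_2$. By Remark~\ref{rem:hyp}, Corollary~\ref{cor:int} does not apply. Formula (\ref{eq:bounds}) gives the greatest solution
\[
\big([3,3],\ [10,14],\ [0,0],\ [10,14],\ [7,7]\big)^T,
\]
whose fourth entry exceeds the value $[10,12]$ reported there.
\end{exmp}

\section{Conclusion}

Over a complete semiring with a dual product, the system $A\otimes X\preceq X\preceq B\odot X$ is equivalent to $A^\ast\otimes X\preceq B_\ast\odot X$. Under assumption (\ref{eq:H}), the projector of \cite{BHMR} follows from this observation, the definition of a residual and one elementary lemma on the Kleene star. Applying the theorem in the semiring of intervals recovers the interval projector of \cite{BHMR}. Applying it to each bound gives a formula that holds, in particular, for all interval matrices over $\zmax$.

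\end{document}
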